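# Possibility Theorems for Feature Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature attribution methods such as SHAP cannot beat random guessing at inferring counterfactual model behaviour when the example is fixed and the model is adversarial. We instead fix an arbitrary model, draw the example from the data, and determine which counterfactual questions can then be answered. Under a non-degeneracy condition and a mixing condition, some complete method keeps its effect-weighted ROC curves on or above the diagonal for every model *if and only if* the counterfactual is a random perturbation that preserves the data distribution. The features may be dependent. For reversible perturbations of finitely supported data, this method is unique, up to constants, among those linear in the model. For the removal of independent features it is SHAP, which is thus characterized by its performance, with no symmetry or null-feature axiom. Conversely, for features with at least three values, using SHAP for any other counterfactual is strictly worse than random guessing on some model. Finally, for classifiers on $p$ uniform bits, the minimax advantage of thresholding SHAP is $(1.3069\ldots+o(1))/\sqrt p$.

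## 1 Introduction

Users read feature attributions as predictions about what would happen if a feature were changed. Bilodeau, Jaques, Koh and Kim [1] formalized this reading as a hypothesis test. They proved that, at any given example, two models can have opposite local behaviour and identical attributions under SHAP [2], Integrated Gradients (IG) [3], and every other method that is complete and linear in their sense. They left open the problem of finding efficient methods with performance guarantees, and deferred the case of conditional SHAP.

Their theorem lets the adversary choose a new model for each example. A practitioner has one model and explains many examples, and the ROC curves reported in [1] are likewise averages over examples. Can a single model make attributions useless across the population? Or are there questions on which attribution beats random guessing, however complex the model is?

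We show that there are such questions, and we identify them. A complete method can be reliable for every model precisely when the question compares the model's output with its average under a perturbation that leaves the data distribution unchanged (Theorem 3.3). Resampling a feature is such a perturbation. Recourse and occlusion are not. For reversible perturbations the question also determines the method (Theorem 3.4).

For independent features, this tells us what SHAP is for. It beats random guessing at predicting the effect of resampling a feature, for every model and every non-trivial threshold (Corollary 3.5). It can be trusted for no other counterfactual, even if the user replaces thresholds by an arbitrary test (Theorem 3.7). Its guaranteed advantage decays like $p^{-1/2}$ in the number of features, and we find the exact constant for Boolean classifiers (Theorem 4.2).

## 2 Problem Framework

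### 2.1 The Topic of Interest: Counterfactual Effects

Let $p\ge2$. A probability measure $\mu$ on $\mathbb R^p$ serves as both data distribution and baseline, and $X\sim\mu$. A *model* is a bounded Borel function $f:\mathbb R^p\to\mathbb R$. A *feature attribution method* $\Phi$ assigns to each model $p$ measurable functions $\Phi_1f,\dots,\Phi_pf$ of the example, defined $\mu$-almost everywhere.

**Definition 2.1 (End-task).** An *end-task* is a family $T=(T_1,\dots,T_p)$ of *effects*
$$T_jf(x)=\int\big(f(x)-f(z)\big)\,\tau_j(x,dz),$$
where $\tau_j$ is a signed kernel of uniformly bounded total variation, concentrated on the points that differ from $x$ in feature $j$ only.

The weights may have either sign and may depend on the whole example. The following are all end-tasks.

- *Marginal removal:* $D_jf(x)=f(x)-\mathbb Ef(x_{-j},X_j)$.
- *Conditional removal:* $f(x)-\mathbb E[f(X)\mid X_{-j}=x_{-j}]$.
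- *Local jitter:* $f(x)$ minus the mean of $f$ after one Metropolis step for $\mu$ that moves $x_j$ by at most $\delta$.
- *Occlusion:* $f(x)-f(x_{-j},b_j)$ for a fixed $b$.
- *Recourse*, as in [1]: the mean of $f(x_{-j},\cdot)$ on $(x_j,x_j+\delta]$ minus its mean on $[x_j-\delta,x_j)$.

### 2.2 Framing the Problem: Testing Across Examples

For $c\in\mathbb R^p$, write $T_c=\sum_jc_jT_j$ and $\Phi_c=\sum_jc_j\Phi_j$. The choice $c=e_j$ asks about one feature, $c=e_i-e_j$ compares two, and an indicator vector totals a group.

Fix a model, and suppose that $g=T_cf-\mathbb ET_cf$ is not almost surely zero. At an example $x$, the null hypothesis is $g(x)<0$ and the alternate is $g(x)>0$. If the user rejects the null with probability $h(x)$, define
$$\mathrm{Sens}=\frac{\mathbb E[h\,g_+]}{\mathbb E\,g_+},\qquad \mathrm{Spec}=\frac{\mathbb E[(1-h)\,g_-]}{\mathbb E\,g_-}.$$
Each example counts in proportion to the size of its effect. When $g$ takes one positive and one negative value, and possibly zero, these are the ordinary true positive and true negative rates. For other effects we make no claim about unweighted rates. The *advantage* over random guessing is
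$$J=\mathrm{Sens}+\mathrm{Spec}-1=\frac{2\,\mathrm{Cov}(h,T_cf)}{\mathbb E|g|}.$$

**Definition 2.2 (Reliable).** $\Phi$ is *reliable* for $T$ if for all models $f$, all $c\in\mathbb R^p$ and all $t\in\mathbb R$,
$$\mathrm{Cov}\big(\mathbb I\{\Phi_cf>t\},\,T_cf\big)\ge0 .$$

That is, thresholding the attributions never produces a point below the diagonal of the ROC plot.

### 2.3 Notation

We write $x_{-j}$ for $x$ without feature $j$, $e_j$ for the $j$th basis vector, and $\mathbf 1$ for the all-ones vector. Expectations are under $\mu$ unless stated otherwise, and $\langle u,v\rangle=\mathbb E[uv]$. The *total effect* is $L=\sum_jT_j$. SHAP, written $\phi_jf(x)$, is the Shapley value of the game $S\mapsto\mathbb Ef(x_S,X_{S^c})$. Conditional SHAP uses the game $S\mapsto\mathbb E[f(X)\mid X_S=x_S]$.

## 3 Possibility Theorems

Our main result is that **complete methods can reliably answer questions about perturbations that preserve the data distribution, and no other end-tasks.** We first make both notions precise.

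**Definition 3.1 (Complete, linear).** $\Phi$ is *complete* if $\sum_j\Phi_jf=f-\mathbb Ef$. It is *linear* if $f\mapsto\Phi f$ is linear. It is *exact on additive models* if $\Phi_jf=f_j-\mathbb Ef_j$ whenever $f(x)=\sum_jf_j(x_j)$.

For complete methods, the third property is the one called linearity in [1].

**Definition 3.2 (Stationary).** An end-task is *stationary* if $T_jf=r(f-Q_jf)$ almost everywhere, where $r>0$ is a constant, each $Q_j$ is a Markov kernel that changes only feature $j$, and $P=\frac1p\sum_jQ_j$ preserves $\mu$. It is *reversible* if each $Q_j$ is reversible with respect to $\mu$.

Rescaling $T$ does not affect reliability, so for stationary tasks we take $r=1$. Then $L=p(I-P)$.

### 3.1 Assumptions on the Data

**Assumption 1 (Informal).** The data is not confined to the axis-parallel lines through a single point. Any distribution with a density qualifies.

**Assumption 1.** For every $z\in\mathbb R^p$, with positive probability $X$ differs from $z$ in at least two features.

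**Assumption 2 (Informal).** Repeated perturbations mix. For finitely supported $\mu$, this says only that $P$ is irreducible on the support. It also holds, with $\gamma=1$, for the removal of arbitrary independent features.

**Assumption 2.** There is $\gamma\in(0,1]$ such that $\langle v,Lv\rangle\ge\gamma\operatorname{Var}v$ for all $v\in L^2(\mu)$.

Neither assumption restricts the model.

### 3.2 Main Result

**Theorem 3.3.** *Fix $\mu$ and an end-task $T$.*

*(a) Under Assumption 1, if some complete method is reliable for $T$, then $T$ is stationary.*

*(b) If $T$ is stationary and Assumption 2 holds, then the equations*
$$L\,\Phi^T_jf=T_jf-\mathbb ET_jf,\qquad \mathbb E\,\Phi^T_jf=0\tag{1}$$
*have a unique solution in $L^2(\mu)$. The method $\Phi^T$ is complete, linear, exact on additive models, and reliable for $T$. Moreover, $\mathrm{Sens}+\mathrm{Spec}>1$ whenever the test $\mathbb I\{\Phi_c^Tf>t\}$ is not almost surely constant.*

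Part (a) uses no linearity or continuity of the method. Part (b) produces a method inside the class covered by the impossibility theorem of [1]. The two results are consistent: an adversary can defeat $\Phi^T$ at any chosen example, but no model defeats it across the population.

The method in part (b) is also forced.

**Theorem 3.4.** *Let $\mu$ have finite support, and let $T$ be reversible and satisfy Assumption 2. Let $\mathcal F$ be any vector space of models that can interpolate arbitrary values on the support. If $\Phi$ is complete, linear and reliable for $T$ on $\mathcal F$, then $\Phi_jf-\mathbb E\Phi_jf=\Phi^T_jf$ for all $j$ and all $f\in\mathcal F$.*

We do not assume that $\Phi$ is symmetric, that it ignores unused features, or that it ignores the model's values off the support.

### 3.3 Proof Sketch

By completeness, thresholding the total attribution is the same as thresholding $f$. Lowering $f$ where it is already below the threshold leaves this test unchanged while changing the effect. Reliability survives this only if the off-diagonal weights of $L$ have the signs of a Markov generator, which leads to Theorem 3.3(a).

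For part (b), equation (1) says that the centred effect is a multiple of the amount by which the attribution exceeds its own average after one perturbation. If the perturbation preserves $\mu$, the examples with the highest attributions must regress on average. Their mean centred effect is therefore positive.

For Theorem 3.4, suppose that $T_cg=0$. Reliability then holds with equality at $(g,c)$, and first variations in $g$ and $c$ force $\Phi_cg$ to be constant. The generalized eigenvectors $T_jg=\lambda Lg$ supply enough such pairs to determine $\Phi_j$. Full proofs are in Appendix A.

### 3.4 Results for End-Tasks of Interest

Proofs for this section are in Appendix B.

#### 3.4.1 Removal of Independent Features

**Corollary 3.5.** *Let the features be independent and let $T$ be marginal removal. Then $\Phi^T$ is SHAP, so SHAP is reliable. If $\mu$ has finite support, SHAP is the only complete, linear and reliable method with mean-zero attributions. Moreover, for every model, feature and threshold with $\mathbb P(\phi_jf>t)>0$,*
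$$\mathbb E[D_jf\mid\phi_jf>t]\ \ge\ \mathbb E[\phi_jf\mid\phi_jf>t].\tag{2}$$

Among the examples where SHAP credits a feature with more than $t$, removing it thus lowers the output by at least the credited amount on average. Small attributions give no comparable assurance: the parity of $p$ uniform bits has $|\phi_jf|=1/p$ and $|D_jf|=1$.

The corollary separates SHAP from IG, which [1] treats alike. Let $\mu$ be uniform on $\{\pm1\}^p$, and let $f(x)=x_1+6x_1(x_2^2-1)$ on $[-1,1]^p$. On the data, $D_1f=x_1$. IG with baseline $\mu$ gives feature 1 the attribution $x_1+6x_1\cdot\frac12(\frac13-1)=-x_1$, whose sign is wrong at every example.

#### 3.4.2 Dependent Features, Recourse and Occlusion

**Corollary 3.6.** *Suppose that Assumption 1 holds.*

*(a) Conditional removal and local jitter each admit a complete reliable method whenever they satisfy Assumption 2.*

*(b) Marginal removal admits a complete reliable method if and only if the features are independent.*

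*(c) Recourse and occlusion admit none.*

*(d) If $\mu$ has finite support and dependent features, conditional SHAP is not reliable for any reversible end-task satisfying Assumption 2.*

Part (d) includes conditional removal, the task for which conditional SHAP might seem designed. The reliable method for that task is given by (1).

#### 3.4.3 Arbitrary Tests Based on SHAP

So far the user has applied thresholds, and counterfactuals have changed one feature at a time. For SHAP we can drop both restrictions.

Write $x=(a,y)\in\mathbb R^k\times\mathbb R^n$, and let all features be independent. The first $k$ have fixed distributions, each with at least three support points. The other $n$ are copies of any fixed non-constant feature. For a signed kernel $\rho$ on $\mathbb R^k$ of uniformly bounded total variation, consider the counterfactual
$$\Gamma f(a,y)=\int f(z,y)\,\rho_a(dz).$$

**Theorem 3.7.** *Let $h:\mathbb R^k\times\mathbb R^k\to[0,1]$ be Borel. Suppose that for every $n$ and every model $f$,*
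$$\mathrm{Cov}\big(h(a,\phi_1f,\dots,\phi_kf),\ \Gamma f\big)\ge0.$$
*Fix $u,u'\in\mathbb R^k$. For almost every $a$ with $h(a,u)\ne h(a,u')$, there is $c(a)\in\mathbb R^k$ such that*
$$\Gamma f(a,y)=\sum_{j\le k}c_j(a)\,D_jf(a,y)\quad\text{for all }f\text{ and }y,$$
*and $\big(h(a,u')-h(a,u)\big)\,c(a)\cdot(u'-u)\ge0$.*

So wherever a test that never loses to random guessing consults SHAP, the question must be a combination of single-feature removals. Recourse, occlusion, and the joint removal of two features are not of this form. For these questions, every test that responds to the attributions is *strictly worse* than random guessing on some model with enough features.

## 4 The Size of the Advantage

The advantage in Theorem 3.3 has a lower bound that does not involve the complexity of the model. Proofs are in Appendix C.

**Theorem 4.1.** *In the setting of Theorem 3.3(b), fix $f$ and $c$ such that $g=T_cf-\mathbb ET_cf$ is not almost surely zero. For some $t$, the test $\mathbb I\{\Phi^T_cf>t\}$ has*
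$$J\ \ge\ \frac18\sqrt{\frac\gamma p}\cdot\frac{\mathbb E\,g^2}{\|g\|_\infty\,\mathbb E|g|}.$$

The last factor is 1 when all non-zero values of $g$ have the same size. This is the case for $D_1f$ when $f$ is a classifier on uniform bits. There we can find the exact minimax advantage of a randomized threshold chosen in advance.

Let $\kappa=1.3069\ldots$ be the unique positive solution of $e^{\kappa^2/2}=\kappa\int_0^\kappa e^{s^2/2}ds$.

**Theorem 4.2.** *Let $\mu$ be uniform on $\{\pm1\}^p$, and let $J(h,f)$ be the advantage of the test $h(\phi_1f)$ for the effect $D_1f$. Then*
$$\sup_h\ \min_f\ J(h,f)=\frac{\kappa}{\sqrt p}+O(p^{-3/4}),$$
*where $h:\mathbb R\to[0,1]$ is non-decreasing and $f:\{\pm1\}^p\to\{\pm1\}$ depends on feature 1.*

Here sensitivity and specificity are the ordinary unweighted rates. The guarantee is appreciable with tens of features and slight at the dimension of an image.

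## 5 Related Literature

The testing viewpoint and the recourse task come from Bilodeau et al. [1]. Günther et al. [4] show that an explanation at a given example, or at finitely many, does not restrict the behaviour of a rich model class. Huang and Marques-Silva [5] and Kwon and Zou [6] exhibit examples where SHAP misjudges or misranks features. Our results limit how far such failures can accumulate over a population. The IG example in Section 3.4.1 uses the off-support manipulation of Anders et al. [7] and Slack et al. [8].

The closest positive result we know is due to Bhattacharjee, Frohnapfel and von Luxburg [9]. They show that if a $[0,1]$-valued model has mean absolute SHAP value at most $\varepsilon$ under a product distribution, then the feature can be discarded at squared error $p^2\varepsilon$. That result concerns a feature's global relevance, whereas ours concern which examples have which effects. Arenas, Rodriguez-Reveco and Schild [10] certify formal relevance from large SHAP values for shallow trees and small ensembles.

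The construction (1) is not new as a way of allocating value. Stern and Tettenhorst [11] introduced this Poisson equation for cooperative games on weighted coalition graphs and recovered the Shapley value from it. Lim [12] extended it to general graphs and interpreted it through Markov chains, and Kumar et al. [13] used the same decomposition to study explanations. We pose the equation on the space of examples. The formula for SHAP in terms of the functional ANOVA decomposition is also known [14], and the link between Markov generators and inequalities for monotone functions is classical in the theory of Dirichlet forms [15]. To our knowledge, what is new is the reliability guarantee, the characterizations of tasks and of methods, and the rates. Unlike the characterizations of Shapley [16] and Young [17], Theorem 3.4 rests on success at an inference task.

## 6 Conclusion

Whether feature attribution beats random guessing across a population is decided by the counterfactual being asked about. Complete methods can answer questions about distribution-preserving perturbations for models of any complexity, and they can answer no other end-task with that generality. With independent features, the question that belongs to SHAP is the effect of resampling one feature.

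These guarantees are averages, and say nothing about any one individual. A user who needs only $T_jf(x)$ should still evaluate it directly, as [1] recommends. Our results say what can be concluded from an explanation that must also add up to the prediction. We have proved uniqueness only for reversible tasks on finite supports, and the other cases remain open.

## A Proofs for the Main Result

For bounded non-decreasing $\psi:\mathbb R\to\mathbb R$, let
$$B_\psi(a,b)=\int_a^b\big(\psi(s)-\psi(a)\big)\,ds.$$
This is non-negative and convex in $b$. The following identity is standard.

**Lemma A.1.** *Let $K$ be a Markov kernel preserving $\mu$, let $X'\sim K(X,\cdot)$, and let $u\in L^1(\mu)$. Then*
$$\mathbb E[\psi(u)(u-Ku)]=\mathbb E\,B_\psi\big(u(X),u(X')\big)\ \ge\ \mathbb E\,B_\psi(u,Ku)\ \ge\ 0.$$

*Proof.* If $\Psi$ is a primitive of $\psi$, then $B_\psi(a,b)=\Psi(b)-\Psi(a)+\psi(a)(a-b)$. The $\Psi$ terms cancel in expectation because $X'\sim\mu$. The first inequality is Jensen's, conditionally on $X$. ∎

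### A.1 Proof of Theorem 3.3(a)

Let $\tau=\sum_j\tau_j$. Define $m(B)=\mathbb E[L\mathbb I_B]$, a finite signed measure of total mass zero.

Take disjoint Borel sets $A,B$ and $s>0$, and let $f=\mathbb I_A-s\mathbb I_B$. By completeness, the test with $c=\mathbf 1$ and $t=\frac12-\mathbb Ef$ is $\mathbb I_A$. Reliability gives
$$\mathrm{Cov}(\mathbb I_A,L\mathbb I_A)\ge s\,\mathrm{Cov}(\mathbb I_A,L\mathbb I_B).$$
Letting $s\to\infty$ shows that $\mathrm{Cov}(\mathbb I_A,L\mathbb I_B)\le0$. Since $L\mathbb I_B(x)=-\tau(x,B)$ for $x\in A$, this says that $M(A\times B)\ge0$, where
$$M(dx,dz)=\mu(dx)\tau(x,dz)+\mu(dx)m(dz).$$
The complement of the diagonal is a countable union of rectangles with disjoint sides. Within each, $M$ is non-negative on all sub-rectangles, hence on all Borel subsets. So $M$ is non-negative off the diagonal.

Let $F$ be the set of pairs that differ in at least two features. The first term of $M$ vanishes on $F$. Hence, for every Borel set $B$,
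$$\int_B\mu\{x:(x,z)\in F\}\,m(dz)\ge0.$$
The integrand is everywhere positive by Assumption 1, so $m\ge0$. Its total mass is zero, so $m=0$.

It follows that $\mu(dx)\tau(x,dz)\ge0$. Testing on a countable generating algebra shows that $\tau(x,\cdot)\ge0$ for almost every $x$. The measures $\tau_j(x,\cdot)$ live on disjoint sets, so each is non-negative. Choose $r>0$ bounding their masses, and put
$$Q_j(x,\cdot)=\frac{\tau_j(x,\cdot)}r+\Big(1-\frac{\tau_j(x,\mathbb R^p)}r\Big)\delta_x,$$
with $Q_j(x,\cdot)=\delta_x$ on the exceptional null set. Then $T_j=r(I-Q_j)$ almost everywhere, and $rp(\mu-\mu P)=m=0$. ∎

### A.2 Proof of Theorem 3.3(b)

Since $P$ preserves $\mu$, the operator $L=p(I-P)$ is bounded on the mean-zero subspace of $L^2(\mu)$ and maps it to itself. It is coercive there by Assumption 2, hence invertible by the Lax–Milgram theorem. So (1) has a unique solution, which is linear in $f$.

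Summing (1) over $j$ gives $L\sum_j\Phi_j^Tf=Lf$, which proves completeness. If $f$ is additive, then $T_jf=T_jf_j=Lf_j$, so $\Phi^T_jf=f_j-\mathbb Ef_j$.

Now let $u=\Phi^T_cf$, $\psi=\mathbb I\{\cdot>t\}$ and $h=\psi(u)$. By (1) and Lemma A.1 with $K=P$,
$$\mathrm{Cov}(h,T_cf)=\langle\psi(u),Lu\rangle=p\,\mathbb E\,B_\psi\big(u(X),u(X')\big)\ge0.$$
We have $B_\psi(a,b)>0$ when $a\le t<b$. So equality forces $\mathbb P(h(X)=0,\,h(X')=1)=0$. By stationarity, this probability is $\langle h,Lh\rangle/p$. Assumption 2 then shows that $h$ is almost surely constant. ∎

### A.3 Proof of Theorem 3.4

Equalities between functions are understood on the support $\mathcal X$ of $\mu$. By reversibility, $T_cf$ depends only on $f|_{\mathcal X}$ and has mean zero, and $T_c$ is self-adjoint. On a finite set, a non-decreasing function is a constant plus a non-negative combination of threshold indicators. Reliability therefore gives
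$$\langle\psi(\Phi_cf),T_cf\rangle\ge0\quad\text{for all }f\in\mathcal F,\ c\in\mathbb R^p\text{ and non-decreasing }\psi.\tag{3}$$

*Step 1: first variations.* Fix $c$, and let $N=\{g\in\mathcal F:T_cg=0\}$. Take $g\in N$, $f\in\mathcal F$, and a continuous non-decreasing $\psi$. Apply (3) to the pairs $(g+\varepsilon f,\,c)$ and $(g,\,c+\varepsilon\mathbf 1)$:
$$\varepsilon\langle\psi(\Phi_cg+\varepsilon\Phi_cf),T_cf\rangle\ge0,\qquad \varepsilon\langle\psi(\Phi_cg+\varepsilon\Phi_{\mathbf 1}g),Lg\rangle\ge0.$$
Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from both sides. Since $f|_{\mathcal X}$ is arbitrary and $T_c$ is self-adjoint,
$$T_c\,\psi(\Phi_cg)=0,\qquad\langle\psi(\Phi_cg),Lg\rangle=0.\tag{4}$$
On a finite subset of $\mathbb R$, every function is a difference of two continuous non-decreasing ones. So (4) holds for all $\psi$.

*Step 2: $\Phi_cg$ is constant for every $g\in N$.* Call $x,x'\in\mathcal X$ equivalent if $\Phi_cg(x)=\Phi_cg(x')$ for all $g\in N$. A real vector space is not a finite union of proper subspaces. Hence there is $g_0\in N$ such that $\Phi_cg_0$ takes distinct values on distinct classes.

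Let $e\in\mathcal F$ agree on $\mathcal X$ with the indicator of one class. Then $e$ is a function of $\Phi_cg_0$, so $e\in N$ by the first identity in (4). For small $\varepsilon$, the function $\Phi_c(g_0+\varepsilon e)$ still separates the classes, so $e$ is a function of it too. The second identity in (4) gives
$$\langle e,L(g_0+\varepsilon e)\rangle=0\quad\text{for all small }\varepsilon.$$
Thus $\langle e,Le\rangle=0$, and $e$ is constant by Assumption 2. There is only one class, as claimed.

*Step 3: diagonalization.* Fix $j$. On mean-zero functions, $L^{-1}T_j$ is self-adjoint for the inner product $\langle\cdot,L\,\cdot\rangle$, so it has a basis of eigenvectors. Hence $\mathcal F$ is spanned by models $g$ satisfying $T_jg=\lambda Lg$ for some real $\lambda$. These include all models that are constant on $\mathcal X$.

For such $g$, Step 2 with $c=e_j-\lambda\mathbf 1$, together with completeness, shows that $\Phi_jg-\lambda g$ is constant. By (1), $\Phi^T_jg=\lambda(g-\mathbb Eg)$. So $\Phi_jg-\mathbb E\Phi_jg=\Phi_j^Tg$, and linearity finishes the proof. ∎

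## B Proofs for End-Tasks

### B.1 Proof of Corollary 3.5

For independent features, the $D_j$ are commuting orthogonal projections, and each $I-D_j$ is a reversible Markov kernel. We have the orthogonal decomposition
$$f=\sum_Sf_S,\qquad f_S=\prod_{j\in S}D_j\prod_{j\notin S}(I-D_j)f,\qquad Lf_S=|S|f_S.$$
So Assumption 2 holds with $\gamma=1$. The game of $f_S$ at $x$ is $A\mapsto f_S(x)\,\mathbb I\{S\subseteq A\}$. For $S\neq\emptyset$, its Shapley value divides $f_S(x)$ equally among the members of $S$. Hence
$$\phi_jf=\sum_{S\ni j}\frac{f_S}{|S|},\qquad L\phi_jf=D_jf,\qquad\mathbb E\phi_jf=0,$$
which is (1). Reliability and uniqueness follow from Theorems 3.3 and 3.4.

For (2), note that $D_j\phi_jf=\phi_jf$, so
$$D_jf=\phi_jf+\sum_{i\ne j}D_i\phi_jf.\tag{5}$$
Multiply by $\mathbb I\{\phi_jf>t\}$ and take expectations. Each term of the sum contributes a non-negative amount, by Lemma A.1 with $K=I-D_i$. ∎

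### B.2 Proof of Corollary 3.6

(a) Gibbs and Metropolis updates are reversible, so Theorem 3.3(b) applies.

(b) Independence suffices by Corollary 3.5. Conversely, Theorem 3.3(a) gives $\mathbb E[Lf]=0$ for all $f$. So $\mu$ is invariant for the chain that redraws a random feature from its marginal. Once all features have been redrawn, this chain has the product of the marginals as its law. Hence $\mu$ is that product.

(c) For recourse, $\tau_j(x,\cdot)$ has a non-zero negative part, so the task is not stationary. For occlusion, the argument in (b) would give $\mu=\delta_b$, contradicting Assumption 1.

(d) Conditional SHAP is complete and linear. If it were reliable, Theorem 3.4 would make its centred attributions exact on additive models. Take a mean-zero $f$ that depends only on $x_j$. Its $j$th attribution is
$$f-\sum_{S\not\ni j}\omega_S\,\mathbb E[f\mid X_S],$$
where the Shapley weights $\omega_S$ are positive. Exactness and an inner product with $f$ give $\sum_S\omega_S\|\mathbb E[f\mid X_S]\|_2^2=0$. In particular, $\mathbb E[f\mid X_{-j}]=0$. As $f$ and $j$ are arbitrary, the features are independent. ∎

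### B.3 Proof of Theorem 3.7

Let $\nu$ be the law of the first $k$ features. Choose a refining sequence of finite product partitions of $\mathbb R^k$ that generates the Borel sets, such that each coordinate has at least three parts of positive probability from the start. Let $V_m$ be the space of functions constant on the cells of the $m$th partition. For $w\in V_m$, put
$$A_aw=(D_1w(a),\dots,D_kw(a)),\qquad\rho_a(w)=\int w\,d\rho_a.$$
The vector $A_aw$ depends only on the cell of $a$. Call a cell *positive* if it has positive probability.

*Step 1: if $a,b$ lie in distinct positive cells, then $(A_a,A_b):V_m\to\mathbb R^{2k}$ is onto.* Identify each coordinate with the part that contains it. Suppose that $c\cdot A_aw+c'\cdot A_bw=0$ for all $w\in V_m$.

Fix $j$, and choose a part $s\notin\{a_j,b_j\}$ of positive probability. Test the relation on the indicator of the cell $(a_{-j},s)$. This gives $c_j=0$ if $a_{-j}\ne b_{-j}$, and then $c'_j=0$ by symmetry. It gives $c_j+c'_j=0$ if $a_{-j}=b_{-j}$. The second case occurs for at most one $j$. If it does, the relation reduces to $c_j(w(a)-w(b))=0$ for all $w$. Thus $c=c'=0$.

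*Step 2: amplification.* Choose $\sigma:\mathbb R\to\{\pm1\}$ with $\beta=\operatorname{Var}\sigma(Y_1)>0$, and let $\chi(y)=\prod_{i\le n}\sigma(y_i)$. Write $L=L_1+L_2$, where $L_1$ sums $D_j$ over the first $k$ features and $L_2$ sums over the rest. Then $\mathbb E[L_2\chi]=0$ and $\mathbb E[\chi L_2\chi]=n\beta$.

Given $w,v\in V_m$, set
$$W(a,y)=w(a)+\tfrac12(1+\chi(y))\,v(a),\qquad f=LW.$$
By Corollary 3.5, $\phi_jf=L^{-1}D_jLW=D_jW$. So the first $k$ attributions are $A_aw$ when $\chi=-1$, and $A_a(w+v)$ when $\chi=1$. Also,
$$\Gamma f=\Gamma L_1W+\tfrac12\rho_a(v)\,L_2\chi,$$
and the first term is bounded uniformly in $n$. The covariance in the theorem therefore equals $O(1)+\frac{n\beta}4\int H_{w,v}\,d\nu$, where
$$H_{w,v}(a)=\big[h(a,A_aw+A_av)-h(a,A_aw)\big]\,\rho_a(v).$$
Letting $n\to\infty$ gives $\int H_{w,v}\,d\nu\ge0$.

*Step 3: localization.* Fix a positive cell $C$. For every other positive cell $C'$, Step 1 provides $v_{C'}\in V_m$ with $A_av_{C'}=0$ on $C$ and $A_av_{C'}=A_av$ on $C'$. Replace $w$ by $w+\sum_{C'}N_{C'}v_{C'}$, where the $N_{C'}$ are independent and uniform on $\{0,\dots,M-1\}$.

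The integrand on $C$ is unchanged. On $C'$, its average over $N_{C'}$ telescopes and is at most $|\rho_a(v)|/M$ in absolute value. Letting $M\to\infty$ gives $\int_CH_{w,v}\,d\nu\ge0$. The same holds for the cells of every finer partition. Hence $H_{w,v}\ge0$ almost everywhere.

*Step 4: identification.* Fix $m$ and a positive cell $C$. Choose $w,v\in V_m$ with $A_aw=u$ and $A_av=u'-u$ on $C$. Let $v_0$ range over a basis of the kernel of $A_a$ in $V_m$, and let $N$ range over $\mathbb Z$. By Step 3, almost every $a\in C$ satisfies all of the inequalities
$$\big(h(a,u')-h(a,u)\big)\big(\rho_a(v)+N\rho_a(v_0)\big)\ge0.$$
If the first factor is non-zero, then $\rho_a$ vanishes on that kernel. So $\rho_a=c(a)\cdot A_a$ on $V_m$ for some $c(a)$, and $N=0$ gives the sign condition.

Since $A_a$ is already onto on $V_1$, the vector $c(a)$ does not depend on $m$. The signed measures $\rho_a$ and $c(a)\cdot A_a$ agree on a generating algebra, so they are equal. Applying them to $f(\cdot,y)$ completes the proof. ∎

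## C Proofs for the Size of the Advantage

### C.1 Proof of Theorem 4.1

Scale $f$ so that $\|g\|_\infty=1$. Let $u$ be $\Phi^T_cf$ minus a median, so that $Pu=u-g/p$. Put $\sigma=2/\sqrt{\gamma p}$, and let $\psi(s)$ be $s/\sigma$ clipped to $[-1,1]$. We bound $\mathcal E=\mathbb E[\psi(u)g]$ from below in two ways.

First, $0\le\psi'\le1/\sigma$ gives $B_\psi(a,b)\ge\frac\sigma2(\psi(b)-\psi(a))^2$. Stationarity gives $\langle v,Lv\rangle=\frac p2\mathbb E(v(X')-v(X))^2$. Since $\psi(u)$ has median zero, Cauchy–Schwarz gives $(\mathbb E\psi(u))^2\le\frac12\mathbb E\psi(u)^2$. By Lemma A.1 and Assumption 2,
$$\mathcal E\ \ge\ \sigma\langle\psi(u),L\psi(u)\rangle\ \ge\ \frac{\sigma\gamma}2\,\mathbb E\psi(u)^2\ \ge\ \frac{\sigma\gamma}8\,\mathbb P(|u|>\sigma/2).$$

Second, $1/p\le\sigma/2$. So when $|u|\le\sigma/2$, both $u$ and $Pu$ lie in $[-\sigma,\sigma]$, and $B_\psi(u,Pu)=g^2/(2\sigma p^2)$. By Lemma A.1,
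$$\mathcal E\ \ge\ \frac1{2\sigma p}\,\mathbb E\big[g^2\,\mathbb I\{|u|\le\sigma/2\}\big].$$

Combining the two bounds,
$$\mathbb Eg^2\le\Big(2\sigma p+\frac8{\sigma\gamma}\Big)\mathcal E=8\sqrt{p/\gamma}\;\mathcal E.$$
The test $(1+\psi(u))/2$ has advantage $\mathcal E/\mathbb E|g|$. It is the average of $\mathbb I\{u>t\}$ over $t\in[-\sigma,\sigma]$, so some threshold does at least as well. ∎

### C.2 Proof of Theorem 4.2

Let $n=p-1$. All implied constants are absolute. The function $r(s)=e^{s^2/2}/s-\int_0^se^{t^2/2}dt$ has derivative $-e^{s^2/2}/s^2$. It decreases from $+\infty$ to $-\infty$ on $(0,\infty)$, and $\kappa$ is its unique zero.

**Lower bound.** Define
$$\psi_0(s)=\kappa e^{-s^2/2}\int_0^se^{t^2/2}dt\quad\text{for }|s|\le\kappa,\qquad\psi_0(s)=\operatorname{sgn}s\quad\text{otherwise}.$$
Then $\psi_0(\pm\kappa)=\pm1$, and
$$s\psi_0(s)+\psi_0'(s)=\kappa\quad\text{on }[-\kappa,\kappa].\tag{6}$$
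For $0<|s|\le\kappa$, we have $\psi_0'(s)=\kappa|s|e^{-s^2/2}r(|s|)\ge0$, which vanishes at $\pm\kappa$. So $\psi_0$ is non-decreasing, and its derivative is Lipschitz on $\mathbb R$. Use the test $h=(1+\psi)/2$, where $\psi(u)=\psi_0(\sqrt n\,u)$.

Fix a classifier, and put $u=\phi_1f$ and $g=D_1f\in\{0,\pm1\}$. Let $K$ flip a uniformly random feature other than the first. By (5), $g=u+\frac n2(u-Ku)$. With $s=\sqrt n\,u$ and $\eta=-2(g-u)/\sqrt n$, Lemma A.1 gives
$$\sqrt n\;\mathbb E[\psi(u)g]\ \ge\ \mathbb E\Big[s\psi_0(s)+\frac n2B_{\psi_0}(s,s+\eta)\Big].$$

Both terms of the integrand are non-negative. Consider an example with $g\ne0$. If $|s|\ge\kappa$, the first term is at least $\kappa$. Otherwise $\eta^2=\frac4n(1+O(n^{-1/2}))$, so
$$\frac n2B_{\psi_0}(s,s+\eta)=\frac n4\psi_0'(s)\eta^2+O(n|\eta|^3)=\psi_0'(s)+O(n^{-1/2}).$$
By (6), the integrand is at least $\kappa-O(n^{-1/2})$ in both cases. Therefore
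$$J(h,f)=\frac{\mathbb E[\psi(u)g]}{\mathbb P(g\ne0)}\ \ge\ \frac\kappa{\sqrt n}-O(1/n).$$

**Upper bound.** Let $q(s)=\frac\kappa2e^{(s^2-\kappa^2)/2}$ on $[-\kappa,\kappa]$. This is a probability density by the definition of $\kappa$. It satisfies $q'(s)=sq(s)$ and $q(\kappa)=\kappa/2$.

We construct a random classifier. Draw $\theta$ so that $\sqrt n\,\theta$ has density $q$. Write $x=(x_1,y)$ and $\chi(y)=\prod_iy_i$. Given $\theta$, and independently for each $y$, let $G(y)=\operatorname{sgn}\theta$ with probability $|\theta|$, and $G(y)=\chi(y)$ otherwise. Set $f(x)=x_1G(y)$.

Then $D_1f=f$ and $\phi_1f=x_1RG(y)$, where $R$ multiplies Fourier terms of degree $d$ by $1/(d+1)$. By Parseval's identity, each row of the matrix $R$ has squared norm
$$2^{-n}\sum_d\binom nd\frac1{(d+1)^2}\ \le\ 2^{-n}\sum_d\binom nd\frac2{(d+1)(d+2)}\ \le\ \frac8{p^2}.$$
Also, $\mathbb E[G(y)\mid\theta]=\theta+(1-|\theta|)\chi(y)$ and $\operatorname{Var}(G(y)\mid\theta)\le4|\theta|$.

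From now on, expectations include the random classifier. Put $\theta'=X_1\theta$ and $\chi'=X_1\chi(Y)$. Then $\theta'$ has the law of $\theta$, and $\chi'$ is an independent fair sign. The preceding facts give
$$\mathbb E[f\mid\theta',\chi']=\theta'+(1-|\theta'|)\chi',\qquad\phi_1f=\theta'+\frac{\chi'}p+\xi,\qquad\mathbb E[\xi^2\mid\theta',\chi']=O(n^{-5/2}).$$

Fix $t$. The indicators of $\phi_1f>t$ and of $\theta'+\chi'/p>t$ can differ only if $|\xi|\ge|\theta'+\chi'/p-t|$. The density of $\theta'$ is $O(\sqrt n)$. By Chebyshev's inequality, this event has probability at most
$$O(\sqrt n)\int_{\mathbb R}\min\{1,\,n^{-5/2}s^{-2}\}\,ds=O(n^{-3/4}).$$
Averaging over $\chi'$ then gives
$$\mathbb E\big[f\,\mathbb I\{\phi_1f>t\}\big]\ \le\ \mathbb E\big[\theta'\,\mathbb I\{\theta'>t\}\big]+\tfrac12\,\mathbb P\big(|\theta'-t|\le1/p\big)+O(n^{-3/4}).$$

Let $a$ be the point of $[-\kappa,\kappa]$ nearest to $\sqrt n\,t$. Since $q'=sq$, the first term equals $(q(\kappa)-q(a))/\sqrt n$. Since $q$ is Lipschitz on $[-\kappa,\kappa]$, the second is at most $q(a)/\sqrt n+O(1/n)$. The total is at most $\kappa/(2\sqrt n)+O(n^{-3/4})$, uniformly in $t$.

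By taking limits, the same bound holds for the indicator of any upper half-line. Every non-decreasing $h:\mathbb R\to[0,1]$ is a mixture of such indicators and constants. Since $\mathbb E|D_1f|=1$, the mean of $J(h,f)$ over the random classifier is at most $\kappa/\sqrt n+O(n^{-3/4})$. Some classifier has advantage at most this mean. ∎
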